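# ON THE NUMBER OF STARTING POINTS IN INNER SEARCH METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

In Part B of Korytowski's inner search method, the constraint entering the basis is the first one met on the way from a starting point to the basic solution. We ask how many different starting points are needed. In a nondegenerate problem with $n$ variables, let $k$ interior points be chosen with full knowledge of the problem. The initial basis is the worst one for these points, and the best of them is used in each iteration. For $k\le n/\log n$, the worst-case number of iterations is shown to lie between $2^{\Omega(n/k)}$ and $(2k)^{O(n/k)}$. The lower estimate holds even for $k$ whole lines through the optimum, whereas one suitably placed segment always allows $n^{O(\log n)}$ iterations. With a factor $\log n$ lost in the lower exponent, the trade-off extends to $k$ numberings in Bland's rule and $k$ scalings in Dantzig's rule. The upper estimates are existence results, not algorithms.

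**1. Introduction.** We minimize $ax$ over the polyhedron $W\subset R^n$ given by

$$\sigma_j(x)=b_j-A_jx\ge 0,\qquad j=1,\dots,m. \tag{1.1}$$

The problem is called *regular* if it has an optimal solution $\hat x$ at which exactly $n$ constraints are active, and $-a$ is not a nonnegative combination of fewer than $n$ rows $A_j$. All problems in this paper are regular.

A *basis* is a set $E$ of $n$ constraints with independent rows such that $-a$ is a nonnegative combination of these rows. Its *basic solution* $x_E$ makes them all active, and its *cost* is $ax_E$. The optimal basis is denoted by $\hat E$. In an *exchange*, a constraint violated at $x_E$ enters the basis and the dual ratio test removes another one.

Part B of inner search [12] selects the entering constraint geometrically. It takes a starting point $v$ in the interior $W^\circ$ and follows the segment from $v$ to $x_E$ until a constraint is met. It is observed in [12, Section 6] that by varying $v$ one can imitate almost any dual simplex rule. The tests reported in [12, Section 7.4] use one constant $v$, and points near the axis from the optimum to the centre of $W$ are recommended there. This leaves the question of how much is gained by having more than one point.

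For $V\subset W^\circ$, let $L(V)$ be the least number such that, from every basis, some run of Part B with all starting points in $V$ reaches $\hat E$ in at most $L(V)$ exchanges. Put

$$T(n,k)=\sup\ \min_{|V|\le k}L(V),$$

where the supremum is over regular problems with $n$ variables and any number of constraints. Thus the points may depend on the whole problem, including its solution, and the switching between them is optimal. They may not depend on the initial basis. We prove that, for $1\le k\le n$,

$$2^{\lfloor n/(5k)\rfloor-3}-1\ \le\ T(n,k)\ \le\ (2k)^{C(n/k+\log k)}, \tag{1.2}$$

with an absolute constant $C$. For $k\le n/\log n$ and large $n$, this determines $\log T(n,k)$ up to a factor $O(\log 2k)$. At the other end, a polynomial bound for $T(n,n)$ is equivalent to the monotone form of the polynomial Hirsch conjecture.

With a constant $v$, Part B is Dantzig's rule for the constraints scaled by their slacks at $v$. For $v=0$ it is the dual form of the $\lambda$-pricing of [2]. The classical examples for the rules of Dantzig and Bland ([11], [1]) prescribe the scaling or the numbering together with the problem. So does the example of Disser and Mosis [6], which allows switching among three rules. In [5] the rule is fixed first and the problem is built against it. For a random numbering, Friedmann, Hansen and Zwick [7] obtain $2^{\tilde\Omega(\sqrt m)}$ expected pivots.

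Closest in spirit are the results of Black [3] and of Black and Xue [4]. There one problem defeats every choice of projection in the shadow rule or, in [3], every norm equal to 1 on the coordinate vectors in the steepest edge rule. Those examples have a fixed initial vertex, which ours do not. They concern one parameter kept throughout the run, while we allow free switching among $k$ of them and estimate the effect of $k$ from both sides.

Section 3 contains the upper estimate, obtained by a weighted version of the argument of Kalai and Kleitman ([9], [10]). Sections 4 and 5 contain the lower estimate. Section 6 extends it to arbitrary numberings and scalings.

**2. Auxiliary results.** By regularity and Carathéodory's theorem, the constraints active at $\hat x$ form a basis $\hat E$, and all multipliers of all bases are positive. Hence, for every basis $E$,

$$ax=ax_E+\sum_{j\in E}\lambda_j\sigma_j(x),\qquad \lambda_j>0. \tag{2.1}$$

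We say that $E$ *violates* $j$ if $\sigma_j(x_E)<0$, and call $-\sigma_j(x_E)$ the *violation*. The first lemma collects standard facts (compare [12, Lemmas 6 and 12–14]).

LEMMA 1. (i) *If a basis $E'$ violates no constraint of a basis $E$, then $ax_E\le ax_{E'}$, with equality only if $x_E=x_{E'}$.*

(ii) *Every basis $E\ne\hat E$ violates a constraint of $\hat E$.*

(iii) *If $E$ violates $j$, then $E\cup\{j\}$ contains exactly one basis other than $E$, and its cost is greater than that of $E$.*

(iv) *With the starting point $v\in W^\circ$, Part B introduces a violated constraint which minimizes $\sigma_j(v)/|\sigma_j(x_E)|$.*

Proof. (i) follows from (2.1). If $E$ violates no constraint of $\hat E$, then (i), used in both directions, gives $x_E=\hat x$. So $E=\hat E$, which proves (ii).

For (iii), the vectors $\lambda\ge0$ supported on $E\cup\{j\}$ with $-a=\sum\lambda_lA_l$ form an interval parametrized by $\lambda_j$. They satisfy

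$$\sum_l\lambda_l\sigma_l(x)=ax-ax_E+\lambda_j\sigma_j(x_E).$$

Taking $x=\hat x$ shows that the interval is bounded. By regularity its two ends correspond to bases, and there are no other bases in $E\cup\{j\}$. The same identity at the second basic solution shows that the cost grows.

Finally, the segment from $v$ to $x_E$ meets a violated constraint $j$ at the fraction $\sigma_j(v)/(\sigma_j(v)+|\sigma_j(x_E)|)$ of its length. This gives (iv). ∎

Ties in (iv) may be broken in any way in what follows.

LEMMA 2. *Let $j_1,\dots,j_n$ be any ordering of $\hat E$.*

(i) *There is a point $v\in W^\circ$ with which, at every basis $E\ne\hat E$, Part B introduces the first violated constraint of this list.*

(ii) *There are collinear points $v_1,\dots,v_n\in W^\circ$ such that, with the starting point $v_t$, the constraint $j_t$ enters whenever it is violated.*

Proof. The slacks $\sigma_{j_i}$ are affine coordinates with origin $\hat x$, and all other slacks are bounded away from zero near $\hat x$. There are finitely many bases, so their nonzero violations lie between two positive constants.

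For (i), take $\sigma_{j_i}(v)=\varepsilon^{n+1-i}$ with $\varepsilon$ small, and use Lemma 1 (ii) and (iv).

For (ii), define also $v'$ by $\sigma_{j_i}(v')=\varepsilon^{n+1+i}$ and put

$$v_t=(\varepsilon^{t}v+\varepsilon^{-t}v')/(\varepsilon^{t}+\varepsilon^{-t}).$$

Then $v_t\to\hat x$ as $\varepsilon\to0$, and the slacks $\sigma_{j_i}(v_t)$ are proportional to $\varepsilon^{t-i}+\varepsilon^{i-t}$. This number is $2$ for $i=t$ and exceeds $1/\varepsilon$ otherwise. ∎

**3. Upper estimate.** Divide $\hat E$ into $k$ ordered *blocks* of at most $\lceil n/k\rceil$ constraints each. A *move* is an exchange whose entering constraint is the first violated constraint of some block. Apply Lemma 2 (i) to $k$ orderings, each beginning with a different block. This gives $k$ starting points with which Part B can perform every move.

The argument of [9] and [10] needs to keep a chosen constraint out of the basis while the remaining problem is solved. With moves, this can be guaranteed for the last constraint of a block, but not for the others. We compensate by making the last constraints heavy. The $i$-th constraint of a block gets the weight $2^{i-1}$, and $w(X)$ denotes the total weight of a set $X\subset\hat E$.

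A pair $(Q,X)$ of disjoint sets of constraints is *proper* if $X\subset\hat E$ and every constraint preceding an element of $X$ in its block belongs to $Q\cup X$. A basis $E$ *lies in* $(Q,X)$ if $Q\subset E\subset Q\cup X$.

A *$(Q,X)$-path* is a sequence of moves which starts at such a basis, introduces only elements of $X$, and in which all bases except possibly the last contain $Q$. It is *complete* if its last basis either does not contain $Q$ or violates no constraint of $X$.

Define $\Delta(p,h)$ by

$$2\Delta(p,h)+1=\sum_{i=0}^h2^i\binom pi .$$

Then $\Delta(0,h)=\Delta(p,0)=0$ and

$$\Delta(p,h)=\Delta(p-1,h)+2\Delta(p-1,h-1)+1. \tag{3.1}$$

LEMMA 3. *Let $(Q,X)$ be proper, $|X|\le p$ and $w(X)<(4/3)^h$. From every basis $E$ lying in $(Q,X)$ there is a complete path of at most $\Delta(p,h)$ moves.*

Proof. We use induction on $p$. If $X=\emptyset$, which covers the cases $p=0$ and $h=0$, the empty path is complete.

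Otherwise let $Y$ consist of the last element of $X$ in each block that meets $X$. By the choice of weights, $w(Y)>w(X)/2$. Put $d=\Delta(p-1,h-1)$. If $Y'\subset Y$ and $w(Y')>w(X)/4$, then the pair $(Q\cup Y',X\setminus Y')$ is proper, and by induction it has complete paths of at most $d$ moves.

We may assume that no complete $(Q,X)$-path from $E$ has at most $d$ moves. Then all bases reachable from $E$ by $(Q,X)$-paths of at most $d$ moves lie in $(Q,X)$. Let $Y_0$ be the set of elements of $Y$ which belong to all these bases, and let $Y_1=Y\setminus Y_0$.

Suppose that $w(Y_0)>w(X)/4$. Take a complete $(Q\cup Y_0,X\setminus Y_0)$-path from $E$ of at most $d$ moves. It is also a $(Q,X)$-path, so its last basis contains $Q\cup Y_0$. That basis therefore violates nothing in $X\setminus Y_0$ and nothing in $Y_0$, contrary to our assumption. Hence $w(Y_1)>w(X)/4$.

For $l\in Y_1$, let $\gamma_l$ be the greatest cost of a basis lying in $(Q,X\setminus\{l\})$. Choose $j\in Y_1$ with the greatest $\gamma_j$. We now build a path in four stages, stopping as soon as it is complete.

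1. In at most $d$ moves, reach a basis which does not contain $j$.

2. The pair $(Q,X\setminus\{j\})$ is proper, because $j$ is the last element of $X$ in its block. Follow a complete path for this pair, of at most $\Delta(p-1,h)$ moves. Unless we have stopped, the resulting basis contains $Q$ and violates $j$ but no other constraint of $Q\cup X$. By Lemma 1 (i), its cost is $\gamma_j$.

3. By properness, $j$ is now the first violated constraint of its block. Introduce it. From here on the cost exceeds every $\gamma_l$, so each further basis lying in $(Q,X)$ contains $Y_1$.

4. Follow a complete $(Q\cup Y_1,X\setminus Y_1)$-path of at most $d$ moves. If its last basis contains $Q$, it also contains $Y_1$, and so it violates nothing in $X$.

The whole path is complete, and (3.1) bounds its length. ∎

THEOREM 4. *For $1\le k\le n$,*

$$T(n,k)\le n\,e^{n/k}(2k)^h,\qquad h=3\lceil n/k\rceil+3\lceil\log_2k\rceil .$$

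Proof. We have $w(\hat E)<k2^{\lceil n/k\rceil}<(4/3)^h$. For a basis $E\ne\hat E$, apply Lemma 3 to the proper pair $(E\setminus\hat E,\hat E)$. By Lemma 1 (ii), a complete path removes a constraint of $E\setminus\hat E$, and it introduces only constraints of $\hat E$. So at most $n$ such paths lead to $\hat E$. Each has length at most

$$\sum_{i=0}^h2^i\binom ni\le(2k)^h\sum_{i=0}^n\binom ni k^{-i}\le(2k)^he^{n/k}.\qquad∎$$

Since $n\le k2^{n/k}$, this gives the right-hand side of (1.2).

Let $H(n)$ be the least number of exchanges that suffices from every basis of every regular problem with $n$ variables, when any violated constraint may enter. Bases are vertices of the dual polyhedron and exchanges are its improving edges. Polynomial growth of $H$ is thus the polynomial Hirsch conjecture for monotone paths to the optimum.

THEOREM 5. *We have $H(n)\le T(n,n)\le nH(n)$. Moreover, every regular problem has a segment $V\subset W^\circ$ with $L(V)\le nH(n)\le n^{O(\log n)}$.*

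Proof. The first inequality is immediate. The points of Lemma 2 (ii) lie on a segment and allow any violated constraint of $\hat E$ to enter.

Given a basis $E\neq\hat E$, delete all constraints outside $E\cup\hat E$. The remaining problem is regular, and its exchanges are exchanges of the original problem. Follow a shortest sequence of them towards $\hat E$ until a constraint of $E\setminus\hat E$ leaves for the first time. Up to that moment only constraints of $\hat E$ enter, so our $n$ points can realize these exchanges. At most $n$ repetitions are needed. The last estimate follows from Theorem 4 with $k=n$. ∎

**4. A counter with assignable constraints.** Both lower estimates use the Klee–Minty cube [11], in the triangular form of Murty [13]. Its constraints will not be constraints of our problem. The initial basis will decide which constraints of the problem represent them. As in [7], each of them is represented by several copies.

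For $\xi\in R^s$ and $i=1,\dots,s$, put $\theta_i=1+1/i$ and

$$f_{i,0}(\xi)=\theta_i\xi_i,\qquad f_{i,1}(\xi)=\theta_i\Big(\xi_i+2\sum_{l>i}\xi_l-1\Big),\qquad \psi(\xi)=\sum_i3^{i-1}\xi_i .$$

The $2s$ pairs $(i,\delta)$, $\delta\in\{0,1\}$, are the *counter roles*, and $i$ is the *level* of the role. For a *state* $\beta\in\{0,1\}^s$, let $\xi(\beta)$ solve $f_{i,\beta_i}(\xi)=0$ for all $i$. Put

$$\pi_i=(\beta_i+\dots+\beta_s)\bmod 2,\qquad \pi_{s+1}=0,\qquad \nu(\beta)=\sum_{i=1}^s\pi_i2^{i-1}.$$

A state is *final* if $\nu(\beta)=2^s-1$.

LEMMA 6. (i) *$|\xi_i(\beta)|\le1$ and $f_{i,1-\beta_i}(\xi(\beta))=-(-1)^{\pi_i}\theta_i$.*

(ii) *Up to a constant, $\psi$ is a combination of the functions $f_{i,\beta_i}$ with positive coefficients.*

(iii) *If $i$ is the least level with $\pi_i=0$, then changing $\beta_i$ increases $\nu$ by $1$.*

Proof. Downward induction on $i$ gives

$$1-2\sum_{l>i}\xi_l(\beta)=(-1)^{\pi_{i+1}},\qquad \xi_i(\beta)=\beta_i(-1)^{\pi_{i+1}},$$

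and (i) follows. The coefficients $\mu_i$ of $f_{i,\beta_i}/\theta_i$ in (ii) satisfy $\mu_i+2\sum_{l<i}\beta_l\mu_l=3^{i-1}$. By induction, $1\le\mu_i\le3^{i-1}$. Finally, changing $\beta_i$ changes exactly $\pi_1,\dots,\pi_i$, which gives (iii). ∎

Our problems have variables $x=(y,\xi,\eta)$ with $y\in R^N$, and include the *sign constraints* $y_j\ge0$. A *frame* consists of a set $G$ of $n-s$ constraints and a set of indices $j$, called *carriers*, each with a counter role $r(j)$. We require three things:

- every counter role has a carrier;
- for each $\xi$, the equations $\sigma_l=0$, $l\in G$, determine $y$ and $\eta$ uniquely;
- this solution has $y_j=f_{r(j)}(\xi)$ for every carrier $j$.

A *counting set* of state $\beta$ consists of $G$ and the sign constraints of $s$ carriers with the roles $(i,\beta_i)$, $i=1,\dots,s$. Its rows are independent, and its solution has $\xi=\xi(\beta)$.

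LEMMA 7. *Let finitely many frames be given. Suppose that one affine function $\varphi$ is, for each of them and up to a constant, a combination of all $\sigma_l$, $l\in G$, with positive coefficients. If $\kappa$ is large enough and $a$ is close enough to the gradient of $\psi+\kappa\varphi$, then all counting sets of these frames are bases.*

Proof. For a carrier $j$, the function $y_j-f_{r(j)}(\xi)$ vanishes wherever all $\sigma_l$, $l\in G$, vanish. So it is a linear combination of them. By Lemma 6 (ii), up to a constant, $\psi$ is a positive combination of the $s$ sign constraints of a counting set plus a linear combination of the $\sigma_l$, $l\in G$.

There are finitely many counting sets. Adding $\kappa\varphi$ with large $\kappa$ therefore makes all multipliers positive, and they remain so under a small change of $a$. ∎

Now let $k$ linear orders be given on a set $I$ of at least $2skd$ indices. Go through the triples $(i,\delta,t)$, $t=1,\dots,k$, in lexicographic order. Let the *batch* $S(i,\delta,t)$ consist of the first $d$ indices in order $t$ which have not been taken before. Then:

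(4.1) in order $t$, each element of $S(i,\delta,t)$ precedes all elements of batches of higher levels and all elements of $I$ which are in no batch.

LEMMA 8. *Consider a regular problem and a frame whose counting sets are bases. Suppose that the carriers are obtained by taking one index from each batch $S(i,\delta,t)$ and giving it the role $(i,\delta)$. Suppose also that, at every counting basis of nonfinal state:*

(a) *every index $j$ which is not a carrier and has $y_j<0$ belongs to $I$, is in no batch, and has $y_j\ge-1$;*

(b) *the entering constraint is the sign constraint of an index $j$ such that, in at least one of the $k$ orders, no predecessor $l$ of $j$ has $y_l<y_j$.*

*Then at least $2^s-1$ exchanges are needed to reach $\hat E$ from a counting basis of state $0$.*

Proof. At a nonfinal state, let $i$ be the least level with $\pi_i=0$. Let $t$ be an order as in (b), and let $l$ be the carrier taken from $S(i,1-\beta_i,t)$. By Lemma 6 (i), $y_l=-\theta_i<-1$. In particular, the basis is not $\hat E$.

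Consider an index $j$ with $y_j<0$ which is not a carrier of the role $(i,1-\beta_i)$. It is either a carrier of a higher level or an index described in (a). In both cases $y_j>y_l$, and by (4.1) it follows $l$ in order $t$. So it cannot enter.

Hence a carrier of the role $(i,1-\beta_i)$ enters. Putting it in place of the basic carrier of level $i$ gives a counting basis. By Lemma 1 (iii), this is the result of the exchange. By Lemma 6 (iii), $\nu$ has grown by exactly $1$. ∎

**5. Lower estimate.** An *axis* is a nonempty intersection of $W^\circ$ with a line through $\hat x$. Every interior point lies on an axis, so the next theorem implies the left-hand side of (1.2).

THEOREM 9. *Let $s=\lfloor n/(5k)\rfloor-3\ge1$. There is a regular problem with $n$ variables and at most $n^2/k+2n$ constraints, none of them redundant, such that $W$ is bounded and $L(V)\ge2^s-1$ for every union $V$ of $k$ axes.*

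Proof. *The problem.* Let $\eta\in R^2$, $N=n-s-2$ and $N_0=N-2sk-2k$. Since $n\ge5k(s+3)$, we have $N_0\ge2sk+6k+1$. Introduce two further roles, $+$ and $-$, with

$$f_+=3,\qquad f_-(\xi)=-\frac1{N_0}\Big(1+6k+k\sum_{i,\delta}f_{i,\delta}(\xi)\Big).$$

By Lemma 6 (i), $|f_-|\le1$ at every point $\xi(\beta)$.

Number the pairs $(j,r)$, where $j\le N$ and $r$ is any of the $2s+2$ roles, by $\alpha=1,\dots,M$. Put

$$g=1+\sum_jy_j,\qquad q_\alpha=\alpha^2g-2\alpha\eta_1+\eta_2 .$$

The constraints are the bounds

$$0\le y_j\le4,\qquad -2\le\xi_i\le2,\qquad \eta_1\ge0,\qquad 0\le\eta_2\le M^2 \tag{5.1}$$

and the *links*

$$\sigma_\alpha=y_j-f_r(\xi)+\Lambda q_\alpha\ge0,\qquad \alpha=(j,r). \tag{5.2}$$

Here $\Lambda=2\Gamma+40$, and $\Gamma$ is the maximum of all $|y_j-f_r(\xi)|$ subject to (5.1). There are $M+2n-1\le n^2/k+2n$ constraints. The links bound $\eta_1$ from above, so $W$ is bounded.

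At points of (5.1) with $\eta_1=0$ we have $q_\alpha\ge1$, so all links hold strictly. Hence none of the bounds is redundant. At the point $y=0$, $\xi=0$, $\eta=(\alpha,\alpha^2-1/2)$ we have $q_{\alpha'}=(\alpha'-\alpha)^2-1/2$, so link $\alpha$ is the only violated constraint. Hence no link is redundant.

*The frames.* Assign a role $r(j)$ to every index. Use each counter role $k$ times, the role $+$ exactly $2k$ times, and the role $-$ exactly $N_0$ times. Let $G$ consist of the links $\alpha_j=(j,r(j))$ and the constraints $\eta_1\ge0$, $\eta_2\ge0$. By the definition of $f_-$, we have $\sum_j(y_j-f_{r(j)})=g$. Therefore

$$\sum_j\sigma_{\alpha_j}=\Big(1+\Lambda\sum_j\alpha_j^2\Big)g-2\Lambda\Big(\sum_j\alpha_j\Big)\eta_1+\Lambda N\eta_2. \tag{5.3}$$

So the constraints of $G$ are all active exactly when $\eta=0$ and $y_j=f_{r(j)}(\xi)$ for all $j$, and then $g=0$. We have obtained a frame, whose carriers are the indices with counter roles.

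Since $\Lambda N<1+\Lambda\sum_j\alpha_j^2$, identity (5.3) shows that $\varphi=g+\eta_1+\eta_2$ satisfies the assumption of Lemma 7 for all these frames. Choose $a$ as in that lemma, with all coordinates positive and outside the span of any $n-1$ rows. The optimum is then the corner $y=0$, $\xi=(-2,\dots,-2)$, $\eta=0$ of (5.1). No link is active there, so the problem is regular.

*The initial basis.* Let the axes be the open segments from $\hat x$ to points $u_1,\dots,u_k\in W$. Call link $\alpha$ *close* to $u_t$ if $q_\alpha(u_t)<1/2$. By (5.2), $q_\alpha(u_t)\ge-\Gamma/\Lambda>-1/2$, so a close link has $|q_\alpha(u_t)|<1/2$.

At most two links are close to $u_t$. Indeed, $\alpha\mapsto q_\alpha(u_t)$ is a quadratic with leading coefficient $g(u_t)\ge1$. This coefficient is its second divided difference at any three integers. It is therefore at most twice the largest of the three absolute values, and these cannot all be below $1/2$.

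Give the role $+$ to $2k$ indices, including every $j$ for which some link $(j,r)$ is close to some $u_t$. Let $I$ be the set of the other indices. Let order $t$ list $I$ by nondecreasing $y_j(u_t)$. Form the batches with $d=1$, give their elements the corresponding counter roles, and give the role $-$ to the rest of $I$.

*The run.* Condition (a) of Lemma 8 holds because $f_+>0$ and $|f_-|\le1$. To check (b), take a counting basis of nonfinal state and a starting point $v$ on the $t$-th axis.

At the basic solution all $f_r$ lie in $[-2,3]$, and link $(j,r)$ has the slack $f_{r(j)}-f_r\ge-5$. Only links and sign constraints of indices in $I$ can be violated.

For a link of an index in $I$, we have $q_\alpha\ge1/2$ at $\hat x$ and at $u_t$, hence also at $v$. Its slack at $v$ is thus at least $\Lambda/2-\Gamma=20$, and its ratio in Lemma 1 (iv) is at least $4$. On the other hand, some carrier has violation greater than $1$ and slack at most $4$ at $v$. So a sign constraint enters.

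Finally, $y(v)$ is a positive multiple of $y(u_t)$. A predecessor in order $t$ with greater violation would therefore have a smaller ratio. This proves (b), and Lemma 8 completes the proof. ∎

For $k=1$, Theorems 5 and 9 show that the position of a segment matters. A suitable segment allows $n^{O(\log n)}$ exchanges. Yet on one problem every axis requires $2^{\Omega(n)}$ exchanges from some basis, whichever notion of centre defines the axis.

**6. Connections with dual simplex rules.** Starting points produce only those scalings which come from slack vectors, and the proof of Theorem 9 used this restriction. We now remove it.

Given a linear order of the constraints, call a violated constraint *eligible* if none of its predecessors has a greater violation. Bland's rule, which takes the first violated constraint, chooses an eligible one. So does Dantzig's rule with violations multiplied by arbitrary positive weights, if the constraints are listed by nonincreasing weight.

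Since any violated constraint may now be preferred, the unused links must be satisfied. This is achieved by the following device. Put $\rho=2sk$ and $d=\lceil15\ln N\rceil$.

A *scheme* consists of a partition $(P,B,Z)$ of $\{1,\dots,N\}$ and of *keys* $K_{j,r}\subset B$, one for each $j\in P$ and each counter role $r$. Each key has at most $d$ elements.

Let $\rho$ disjoint batches $S(i,\delta,t)$ of size $d$ be given, each meeting $P$. From each batch take its least element in $P$ as a carrier, with the role $(i,\delta)$. The keys $K_{j,r(j)}$ of the carriers are called *used*. Let $U$ be the set of elements of $B$ which lie in no batch and in no used key. Then

$$|B\setminus U|\le2\rho d. \tag{6.1}$$

The scheme *suits* the batches if all of them meet $P$ and every unused key meets $U$.

LEMMA 10. *If $N$ is large enough and $100\rho d\le N$, then there are $F=\lceil N\log_2N\rceil$ schemes such that:*

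(i) *every system of batches is suited by one of them;*

(ii) *$|B\cap Z'|\ge N/10$ whenever $B$ and $Z'$ come from different schemes.*

Proof. Choose the schemes independently. In each, put every index independently into $P$, $B$ or $Z$ with probability $1/3$. Let every key be the intersection of $B$ with a fresh sample of $d$ independent uniform indices.

We use Hoeffding's inequality [8]: a sum of $N$ independent $0$–$1$ variables falls at least $\gamma N$ below its mean with probability at most $e^{-2\gamma^2N}$.

Fix the batches and consider one scheme. Some batch misses $P$ with probability at most $\rho(2/3)^d\le N^{-5}$. We have $|B|<N/4$ with probability at most $e^{-N/72}$.

If neither event occurs, condition on the partition and the used keys. By (6.1), $|U|\ge N/4-N/50\ge N/5$. Each of the at most $N^2$ unused keys then misses $U$ with probability at most $(4/5)^d\le N^{-3}$. Altogether, the scheme suits the batches with probability at least $1/2$.

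There are at most $N^{\rho d}$ systems of batches, so (i) fails with probability at most $N^{\rho d}2^{-F}$. The mean of $|B\cap Z'|$ is $N/9$, so (ii) fails with probability at most $F^2e^{-N/4050}$. Both bounds tend to zero. ∎

THEOREM 11. *There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $s=\lfloor cn/(k\ln n)\rfloor\ge1$, then there is a regular problem with $n$ variables and $O(n^3)$ constraints such that, for any $k$ orders of its constraints, some basis requires at least $2^s-1$ exchanges when each entering constraint must be eligible in at least one of the orders.*

Proof. Let $\eta\in R$ and $N=n-s-1$. For small $c$ the assumptions of Lemma 10 hold. Fix its schemes, and write $y(K)=\sum_{j\in K}y_j$.

The constraints are

$$y_j\ge0,\qquad -2\le\xi_i\le2,\qquad \eta\ge0,\qquad \eta\ge1+\sum_jy_j \tag{6.2}$$

and, for each scheme,

$$y_j+1-\Lambda_1y(Z)+\Lambda_2\eta\ge0,\qquad j\in B, \tag{6.3}$$

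$$y_j-f_r(\xi)-4y(K_{j,r})-\Lambda_1y(Z)+\Lambda_2\eta\ge0,\qquad j\in P, \tag{6.4}$$

where $r$ runs over the counter roles. Here $\Lambda_1=8d+4$, and $\Lambda_2$ exceeds all $|f_r(\xi)|$ for $\xi\in[-2,2]^s$. There are $O(FNs)=O(n^3)$ constraints.

For a scheme and batches which it suits, let $G$ consist of:

- the constraints (6.4) for the carriers with their own roles;
- the constraints (6.3) for $j\in U$;
- the sign constraints of all remaining indices, and $\eta\ge0$.

The remaining indices include $Z$ and the used keys. So $G$ determines $\eta=0$, $y_j=f_{r(j)}(\xi)$ for carriers, $y_j=-1$ on $U$, and $y_j=0$ elsewhere. This is a frame.

Add the constraints of the first two kinds and compare the sum with

$$\varphi=\sum_jy_j-k\sum_rf_r(\xi)+(N+1)\Lambda_2\eta .$$

Up to a constant, $\varphi$ exceeds the sum by a combination of all constraints of the third kind with positive coefficients. Thus Lemma 7 applies.

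Choose $a$ as in that lemma, outside the span of any $n-1$ rows, with nonzero coordinates, and with those of $y$ and $\eta$ positive. The minimum subject to (6.2) is attained at $y=0$, $\eta=1$ and a corner $\xi$, with exactly $n$ active constraints. There (6.3) and (6.4) hold strictly. So the problem is regular.

Given $k$ orders, restrict them to the sign constraints, form the batches, and take a scheme which suits them. We claim that its counting bases violate only sign constraints. At their basic solutions all $|y_j|$ and all $|f_r|$ are at most $2$.

For any other scheme, Lemma 10 (ii) and (6.1) give $|U\cap Z'|\ge N/10-N/50\ge2\rho+1$. The carriers contribute at most $2\rho$ to any sum of the $y_j$. Hence $y(Z')\le-1$ and $\sum_jy_j\le-1$. The second inequality gives the last constraint of (6.2). The first gives (6.3) and (6.4) for the other scheme, by the choice of $\Lambda_1$.

In the chosen scheme, $y(Z)=0$ and $y_j\in\{0,-1\}$ on $B$, so (6.3) holds. An unused key lies in $B$ and meets $U$, so $y(K_{j,r})\le-1$. Since $y_j-f_r\ge-4$, its constraint (6.4) holds too. The constraints with used keys are active. This proves the claim.

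Condition (b) of Lemma 8 now follows from eligibility. Condition (a) holds because $U$ meets no batch. Lemma 8 completes the proof. ∎

The points of Section 3 implement Bland's rule for $k$ numberings which begin with $\hat E$. By Lemma 1 (iv), they also implement Dantzig's rule for $k$ scalings. So Theorem 4 applies to both rules. For $k\le n/\log n$, the best $k$ numberings, or the best $k$ scalings, need at most $(2k)^{O(n/k)}$ exchanges on every regular problem. By Theorem 11, they need at least $2^{\lfloor cn/(k\ln n)\rfloor}-1$ exchanges from some basis of some regular problem.

**7. Conclusions.** For regular problems and the worst initial basis, the number of starting points governs the efficiency attainable by Part B. A fixed number of points gives $2^{\Theta(n)}$ exchanges. With $k=\lceil n^\gamma\rceil$ points, $0<\gamma<1$, the number is $\exp(n^{1-\gamma+o(1)})$. A polynomial bound requires $\Omega(n/\log n)$ points, and that many already give $n^{O(\log n)}$. These are worst-case statements and do not conflict with the computational observations of [12].

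Three limitations remain.

1. The exponents in (1.2) differ by a factor of order $\log 2k$ when $k\le n/\log n$.

2. The points used for the upper estimates are constructed from $\hat x$, and the switching strategy is not claimed to be efficiently computable.

3. The bad initial basis depends on the points. If the point may be chosen after the basis, we have no superpolynomial lower estimate. Such an estimate would need a different construction: whenever $\hat E$ can be reached by exchanges in which no entering constraint leaves again, ordering the constraints by their time of entry in Lemma 2 (i) gives a single point that needs at most $n$ exchanges.
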